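# Existence Tests for Robust Correlated Equilibrium: Exact Helly Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Robust Correlated Equilibrium is a distribution over joint actions that is a correlated equilibrium under every disturbance of the costs. Misra, Wisniewski, Kallesøe and Bujorianu showed that one exists whenever every $|U|$ of the perturbed games share a correlated equilibrium, where $|U|$ is the number of joint actions. We determine how far this number can be reduced, for $N\ge2$ players with $m_i\ge2$ actions. For arbitrary finite families of games it cannot be reduced. For convex families, or when mixtures of disturbances may be tested, the optimal number is exactly $\min\{|U|,K\}$, where $K=\sum_i m_i(m_i-1)$. The only exceptions are the $2\times m$ games, where it is $2m-2$. If the costs are affine in an $r$-dimensional disturbance with finitely many values, and only these values are tested, the optimal number is exactly $rK$, provided that $2\le r\le |U|/(\sum_i m_i)^6$.

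## 1 Introduction

A correlated equilibrium ($\mathcal{CE}$) is a randomized recommendation that no player wishes to disobey [1]. In decentralized control, costs often depend on disturbances that are unknown when the recommendation is designed. One may then require obedience with high probability [10], or under every disturbance. The second requirement defines the Robust Correlated Equilibrium ($\mathcal{RCE}$) of Misra et al. [12].

Every finite game has a $\mathcal{CE}$ [9], but an $\mathcal{RCE}$ need not exist. The existence criterion of [12], obtained from Helly's theorem, asks that every $|U|$ of the perturbed games have a common $\mathcal{CE}$. Since $|U|$ is exponential in the number of players, we ask for the smallest number that can replace it. Equivalently, how many games are needed to witness that there is no $\mathcal{RCE}$?

Robust optimization supplies upper bounds. Under convex uncertainty, infeasibility of a linear system can be certified with one scenario per constraint [2,3]. The related Helly dimension of a scenario program [5] is at most $r+1$ times the number of constraints when the uncertainty is affine and $r$-dimensional [15]. Our upper bounds in Section 4 follow these known arguments.

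It is less clear whether incentive constraints can attain such bounds. Each constraint involves only the profiles in which one action is recommended. Moreover, the deviations from $a$ to $b$ and from $b$ to $a$ use the same cost difference, so a game chosen to impose one constraint also imposes the other. These restrictions matter: for $2\times2$ games, Helly's theorem and the constraint count both give four, whereas the answer for convex families is two. Work on the geometry of $\mathcal{CE}$ polytopes [4,8] treats one game at a time, and we know of no earlier lower bounds for this question.

**Summary of contributions:**

1. For convex families of games, we find the optimal number for every $N\ge2$ and all $m_i\ge2$ (Theorem 5). The new parts are the lower bounds and the improved upper bound for $2\times m$ games.
2. For finite families with an $r$-dimensional affine disturbance, we find the optimal number when $2\le r\le|U|/(\sum_i m_i)^6$ (Theorem 6).
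3. For binary actions and costs in $[0,1]$, we show that linearly many mixtures in $N$ must be tested jointly even to guarantee an approximate $\mathcal{RCE}$ with error below $1/4$ (Proposition 11).

**Paper Outline:** Sections 2 and 3 give the notation and the problem. Section 4 proves the general upper bounds and states the main theorems. Section 5 proves the lower bounds, and Section 6 treats $2\times m$ games. Section 7 gives examples and Section 8 concludes.

## 2 Notation

- $\Delta(A)$ is the probability simplex on a finite set $A$, and $1_A$ is the indicator of $A$. For a vector, $x>0$ means that every entry is positive.
- There are $N\ge2$ players, and player $i$ has an action set $U^i$ of size $m_i\ge2$. The *format* is $m_1\times\dots\times m_N$. We write $U=\prod_iU^i$ and $U^{-i}=\prod_{j\ne i}U^j$.
- $M=\sum_i m_i$ and $K=\sum_i m_i(m_i-1)$.
- A *slice* is a set $S_{i,a}=\{u\in U:u^i=a\}$. There are $M$ slices. A vector supported on $S_{i,a}$ is also read as a function on $U^{-i}$.
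- A *belief* of player $i$ is an element of $\Delta(U^{-i})$. A distribution on $U$ induces a belief on each slice of positive mass, by conditioning.
- Points are in *convex position* if none lies in the convex hull of the others.

## 3 Problem setup and formulation

### 3.1 Static game preliminaries

A game is a tuple $c=(c^1,\dots,c^N)$ of costs $c^i:U\to\mathbb R$. A *deviation* is a triple $t=(i,a,b)$ with distinct $a,b\in U^i$, and its slice is $S_t=S_{i,a}$. There are $K$ deviations. Define
$$g_t(c)(u)=1_{S_t}(u)\,\big[c^i(a,u^{-i})-c^i(b,u^{-i})\big].$$
This vector is linear in $c$.

**Definition 1.** $\mathcal{CE}(c)$ is the set of $\psi\in\Delta(U)$ with $g_t(c)\cdot\psi\le0$ for every deviation $t$.

When $\psi(S_t)>0$, we call $g_t(c)\cdot\psi/\psi(S_t)$ the *conditional gain* of $t$. It depends on $\psi$ only through the belief on $S_t$.

### 3.2 Families of perturbed games

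A family $\mathcal C$ of games of one format lists the costs that the disturbances can produce.

**Definition 2.** Let $\mathcal{RCE}(\mathcal C)=\bigcap_{c\in\mathcal C}\mathcal{CE}(c)$. If this set is empty, $h(\mathcal C)$ is the smallest number of members of $\mathcal C$ with no common $\mathcal{CE}$.

Every game has a $\mathcal{CE}$, so $h(\mathcal C)\ge2$. The criterion of [12] is the bound $h(\mathcal C)\le|U|$, which follows from Theorem A.1.

A *mixture* is an element of $\operatorname{conv}\mathcal C$. By linearity,
$$\mathcal{RCE}(\operatorname{conv}\mathcal C)=\mathcal{RCE}(\mathcal C).$$
An existence test may therefore use mixtures even when there are finitely many disturbances.

### 3.3 Motivation for testing mixtures

For each $u\in U$, let $c_u$ be the game in which player 1 pays $1$ at $u$ and all other costs are zero. Then $\mathcal{CE}(c_u)=\{\psi:\psi(u)=0\}$. This family has no $\mathcal{RCE}$, while every proper subfamily has one. Thus the number $|U|$ in [12] is optimal in every format.

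For the same family, two mixtures suffice. Averaging the games $c_u$ with $u^1\ne a$ makes action $a$ strictly dominant for player 1, and two different choices of $a$ give disjoint sets of correlated equilibria. The question is how much mixtures help in the worst case.

## 4 Existence of $\mathcal{RCE}$

We begin with the standard duality argument.

**Lemma 3.** Let $\mathcal C$ be convex, let $P\subseteq\Delta(U)$ be nonempty, compact and convex, and let $T$ be a set of deviations. Suppose that no $\psi\in P$ satisfies $g_t(c)\cdot\psi\le0$ for all $t\in T$ and $c\in\mathcal C$. Then there are $c_t\in\mathcal C$ and $\lambda_t>0$ such that
$$\sum_{t\in T}\lambda_t\,g_t(c_t)\cdot\psi>0\qquad\text{for all }\psi\in P.$$

*Proof.* By compactness, finitely many games $c_1,\dots,c_D$ already give an infeasible system. The minimax theorem provides $\lambda_{t,d}\ge0$ with $\sum_{t,d}\lambda_{t,d}\,g_t(c_d)\cdot\psi>0$ on $P$. After a small increase, all these weights are positive. Put $\lambda_t=\sum_d\lambda_{t,d}$ and $c_t=\sum_d\lambda_{t,d}c_d/\lambda_t$. ∎

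**Proposition 4.** Let $\mathcal{RCE}(\mathcal C)=\emptyset$.

(a) If $\mathcal C$ is convex, then $h(\mathcal C)\le\min\{|U|,K\}$.

(b) If $\mathcal C$ is finite and has affine dimension at most $r$, then $h(\mathcal C)\le r\,h(\operatorname{conv}\mathcal C)\le rK$. If $r=1$, then $h(\mathcal C)=2$.

*Proof.* Part (a) follows from Helly's theorem and from Lemma 3 with $P=\Delta(U)$.

For (b), let $c_1,\dots,c_k$ be a smallest set of mixtures with no common $\mathcal{CE}$, so $k\ge2$. Extend the segment $[c_1,c_2]$ in both directions to the relative boundary of $\operatorname{conv}\mathcal C$. For $j\ge3$, extend the ray from $c_1$ through $c_j$ to that boundary. This gives $k$ boundary points whose convex hull contains every $c_j$. Each lies in a facet, so by Carathéodory's theorem it is a mixture of at most $r$ members of $\mathcal C$. Together these members have no common $\mathcal{CE}$. If $r=1$, the two endpoints of $\operatorname{conv}\mathcal C$ suffice. ∎

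The main results identify when these bounds are attained.

**Theorem 5.** Fix a format with $N\ge2$ and all $m_i\ge2$. The largest value of $h(\mathcal C)$ over convex families without an $\mathcal{RCE}$ is
$$H=\begin{cases}2m-2&\text{for the formats }2\times m\text{ and }m\times2,\\[2pt] \min\{|U|,K\}&\text{for every other format.}\end{cases}$$
In particular, there are $H$ games with no common $\mathcal{CE}$ such that any $H-1$ mixtures of them have a common $\mathcal{CE}$.

**Theorem 6.** Let $2\le r\le|U|/M^6$. There are a finite set $\Theta\subset\mathbb R^r$ and costs $c(\theta)$, affine in $\theta$, such that $\mathcal C=\{c(\theta):\theta\in\Theta\}$ has no $\mathcal{RCE}$ and
$$h(\mathcal C)=rK,\qquad h(\operatorname{conv}\mathcal C)=K.$$

Thus, when $|U|\ge2M^6$, the number of mixtures needed jumps from $2$ for a scalar affine disturbance to its maximum $K$ for a planar one.

## 5 Lower bounds

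Assume that $m_1=\max_i m_i$, and put $n=|U^{-1}|$. The exceptional formats in Theorem 5 are exactly those with $n=2$. Sections 5.1–5.3 prove the theorem for $n\ge3$, and Section 5.4 proves Theorem 6.

### 5.1 From inequalities to games

The first lemma assigns a separate game to each inequality of a suitable system. A mixture enforces an inequality only if it puts most of its weight on the corresponding game. We separate beliefs in convex position by linear payments, as in Crémer and McLean [7]. See [6] for a related construction of a single game with a prescribed strict $\mathcal{CE}$.

**Lemma 7.** Let $T$ be a set of $k$ deviations whose slices cover $U$, and call a player *active* if she occurs in $T$. For each active $i$, let $(p_{i,a})_{a\in U^i}$ be beliefs in convex position. Let $v_t$ be supported on $S_t$ for $t\in T$, and suppose that:

1. $v_t\cdot p_{i,a}=0<v_t\cdot p_{i,b}$ for each $t=(i,a,b)\in T$.
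2. $\sum_{t\in T}v_t=0$.
3. For each $t\in T$ and $\eta>0$, some $\psi_t\in\Delta(U)$ has the following properties. Its belief on every positive-mass slice $S_{i,a}$ of an active player is within $\eta$ of $p_{i,a}$. Also, $v_s\cdot\psi_t<0$ for every $s\in T\setminus\{t\}$ with $\psi_t(S_s)>0$.

Then there are $k$ games with no common $\mathcal{CE}$ such that any $k-1$ mixtures of them have one.

*Proof.* Give the inactive players zero costs, and fix $\Lambda>\max_t\|v_t\|_\infty$. By convex position, for each active $j$ and each $e\in U^j$ there is $w_{j,e}$ with
$$w_{j,e}\cdot p_{j,e}\le-\Lambda,\qquad w_{j,e}\cdot p_{j,e'}\ge\Lambda\quad(e'\ne e).$$
For $t=(i,a,b)\in T$, define the game $c_t$ by $c_t^j(e,\cdot)=w_{j,e}$, except that
$$c_t^i(a,\cdot)=v_t,\qquad c_t^i(b,\cdot)=0.$$

Evaluate conditional gains at the beliefs $p_{j,e}$. In $c_t$, deviation $t$ has gain zero. By condition 1 and the choice of $\Lambda$, every other deviation of an active player has negative gain. Choose $\sigma>0$ so that all these negative gains are at most $-2\sigma$.

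Choose $\eta$ so that moving a belief by $\eta$ changes every conditional gain by at most $\sigma/2$, and take the distributions $\psi_t$ from condition 3. Now increase $c^i_t(a,\cdot)$ by a constant $\varepsilon\in(0,\sigma/2]$ for each $t=(i,a,b)\in T$. Take $\varepsilon$ small enough that
$$(v_s+\varepsilon1_{S_s})\cdot\psi_t\le0\qquad\text{for all distinct } s,t\in T.$$
By condition 2, $\sum_tg_t(c_t)=\varepsilon\sum_t1_{S_t}>0$. Hence the games have no common $\mathcal{CE}$.

The distribution $\psi_t$ satisfies every inequality of every game, except possibly inequality $t$ of $c_t$. If $\psi_t(S_t)>0$, the conditional gain of $t$ is at most $\sigma$ in $c_t$ and at most $-\sigma$ in every other game. So $\psi_t$ is a $\mathcal{CE}$ of every mixture that gives $c_t$ weight at most $1/2$. A mixture has at most one weight above $1/2$. Therefore, for any $k-1$ mixtures, some $\psi_t$ is a common $\mathcal{CE}$. ∎

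The strict inequality in condition 1 reflects the coupling between opposite deviations. It is easy to satisfy on a slice that carries at least two inequalities.

**Lemma 8.** Let $p,p_1,\dots,p_\kappa$ be beliefs in convex position, with $\kappa\ge2$, and let $w\cdot p=0$. There are $v_1,\dots,v_\kappa$ with sum $w$ such that $v_j\cdot p=0<v_j\cdot p_j$ for all $j$.

*Proof.* Choose $v_3,\dots,v_\kappa$ to satisfy their own conditions. The beliefs $p,p_1,p_2$ are not collinear, so they are linearly independent. Choose $v_1$ with $v_1\cdot p=0$, $v_1\cdot p_1=1$ and $v_1\cdot p_2$ sufficiently negative. Let $v_2=w-\sum_{j\ne2}v_j$. ∎

### 5.2 Formats with $m_1>n\ge3$

Here $\min\{|U|,K\}=|U|=m_1n$, and only player 1 will be active. The simplex $\Delta(U^{-1})$ has dimension at least two, so we can place $m_1$ distinct beliefs $p_a$ on a circle in its relative interior. For each action $a$, select $n$ deviations from $a$.

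Consider the linear space of $n$-tuples of vectors in $p_a^\perp$ with sum zero. By Lemma 8, the tuples satisfying condition 1 form a nonempty open set. The tuples of rank $n-1$ are dense (Fact A.3). Choose a tuple with both properties. Up to scale, its only linear relation has all coefficients equal, so any $n-1$ of its vectors are independent.

Let $t$ be a selected deviation from $a$. Choose $d$ with $v_s\cdot d=-1$ for the other $n-1$ selected deviations from $a$. For small $\delta>0$, the distribution supported on $S_{1,a}$ and proportional to $p_a+\delta d$ satisfies condition 3. Lemma 7 now applies with $k=|U|$.

### 5.3 Formats with $m_1\le n$ and $n\ge3$

Now $m_i^2\le|U|$ for every $i$. Either $N\ge3$, or $N=2$ and $m_1=m_2\ge3$. Put $k=\min\{|U|,K\}$, and note that $k\ge M$.

For a slice $S$, let $V_S$ be the space of vectors supported on $S$ whose entries sum to zero. Define the linear space
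$$\mathcal R=\Big\{f=(f_S)_S:\ f_S\in V_S,\ \sum_Sf_S=0\Big\}.$$
We first find an element of $\mathcal R$ with the signs required by Lemma 7. We then split its $M$ vectors into $k$ vectors of rank $k-1$.

**Lemma 9.** There are a distribution $\psi^*>0$, under which each player's beliefs are linearly independent, and a nonempty open set $\mathcal O\subseteq\mathcal R$ with the following property. For $f\in\mathcal O$ and every slice $S=S_{i,a}$, with $i=2$ if $N=2$, some $b\ne a$ satisfies
$$\sum_{u^{-i}}f_S(a,u^{-i})\,\frac{\psi^*(b,u^{-i})}{\psi^*(a,u^{-i})}>0.\tag{1}$$

*Proof.* Choose functions $\zeta_i:U^i\to\mathbb R\setminus\{0\}$ with mean zero and mean square one under the uniform distribution. Put
$$\chi=\sum_{j<l}\zeta_j\zeta_l,\qquad \chi_i=\zeta_i\sum_{j\ne i}\zeta_j.$$
For $N\ge3$, let
$$f_i=-\chi_i+\frac{2}{N-2}(\chi-\chi_i).$$
For $N=2$, let $f_1=\chi$ and $f_2=-\chi$. Since $\sum_i\chi_i=2\chi$, we have $\sum_if_i=0$. Each product $\zeta_j\zeta_l$ with $j\ne l$ sums to zero on every slice. Hence the restrictions $f_{S_{i,a}}=f_i1_{S_{i,a}}$ form an element of $\mathcal R$.

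Take $\psi^*$ proportional to $1+\delta\chi$. The ratio in (1) equals
$$1+\delta\big(\zeta_i(b)-\zeta_i(a)\big)\sum_{j\ne i}\zeta_j+O(\delta^2).$$
The function $\chi-\chi_i$ is orthogonal to every $\zeta_j$. For the players covered by the lemma, the left side of (1) therefore equals
$$\delta\,|U^{-i}|\,(N-1)\,\zeta_i(a)\big(\zeta_i(a)-\zeta_i(b)\big)+O(\delta^2).$$
Choose $b$ so that $\zeta_i(b)$ and $\zeta_i(a)$ have opposite signs. Then (1) holds for small $\delta>0$.

Since $m_i\le|U^{-i}|$ for all $i$, an arbitrarily small change of $\psi^*$ makes each player's beliefs linearly independent. The inequalities (1) are strict, so they survive this change and small changes of $f$. ∎

**Lemma 10.** For every $f$ in a dense subset of $\mathcal R$, there are decompositions
$$f_S=f_{S,1}+\dots+f_{S,k_S},\qquad f_{S,l}\in V_S,\tag{2}$$
such that $1\le k_S\le m_i-1$ on the slices of player $i$, $\sum_Sk_S=k$, and the $k$ vectors $f_{S,l}$ have rank $k-1$. If $N=2$, we may also require $k_S\ge2$ on the slices of player 1.

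*Proof.* For a set $\Sigma$ of slices, define
$$\rho(\Sigma)=\max_{f\in\mathcal R}\ \dim\Big(\operatorname{span}f+\sum_{S\in\Sigma}V_S\Big).$$
By Fact A.3, a dense set of $f$ attains all these maxima simultaneously. Fix such an $f$. Since $\rho$ is then the dimension function of one collection of subspaces, it is submodular. By its definition, it is also invariant under relabelling the actions of any player.

Let $\mathcal S_i$ be the set of slices of player $i$. We claim that
$$\begin{aligned}\rho(\emptyset)&=M-1,\\ \rho(\mathcal S_i)&\ge|U|-m_i+\min\{m_i,M-m_i\}-1,\\ \rho(\mathcal S_i\cup\mathcal S_j)&=|U|-1\qquad(i\ne j).\end{aligned}\tag{3}$$

For the last line, note that all the vectors involved have zero sum. A vector orthogonal to every $V_S$ with $S\in\mathcal S_i\cup\mathcal S_j$ is a function of $u^i$ alone and of $u^j$ alone, so it is constant.

For the first two lines, fix $i$. Choose distinct profiles $y_{j,b}\in U^{-i}$, one for each $j\ne i$ and $b\in U^j$, such that $y_{j,b}$ has $j$th coordinate $b$. This is possible by Hall's theorem. Indeed, if each pair $(j,b)$ spreads unit weight uniformly over its candidates, each profile receives weight $\sum_{j\ne i}m_j/\prod_{j\ne i}m_j\le1$.

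Take a generic $m_i\times(M-m_i)$ matrix $X$ with zero row and column sums. It has no zero entry, and its rank is $\min\{m_i,M-m_i\}-1$. Define $\tilde f\in\mathcal R$ by
$$\tilde f_{S_{j,b}}(a,y_{j,b})=X_{a,(j,b)},\qquad \tilde f_{S_{i,a}}(a,y_{j,b})=-X_{a,(j,b)},$$
with all other entries zero. Exactly two of these vectors are nonzero at $(a,y_{j,b})$. Every linear relation among them therefore has equal coefficients, which gives the first line of (3). The space $\sum_{S\in\mathcal S_i}V_S$ has dimension $|U|-m_i$ and is the kernel of summation over $u^{-i}$. That map sends the vectors $\tilde f_{S_{j,b}}$ to the columns of $X$, which gives the second line.

Next we choose at most $m_i-2$ additional vectors from $V_S$ for each $S\in\mathcal S_i$ and each $i$, all jointly independent modulo $\operatorname{span}f$. By Rado's theorem (Theorem A.2), we can choose at least $\min_\Sigma\Phi(\Sigma)-M$ of them, where
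$$\Phi(\Sigma)=1+\rho(\Sigma)+\sum_i(m_i-2)\,|\mathcal S_i\setminus\Sigma|.$$
The function $\Phi$ is submodular, so the union of all its minimizers is a minimizer. That union is invariant under relabelling, so it is a union of sets $\mathcal S_i$. By (3), we have the following cases.

- If $\Sigma=\emptyset$, then $\Phi(\Sigma)=K$.
- If $\Sigma$ contains two of the sets $\mathcal S_i$, then $\Phi(\Sigma)\ge|U|$.
- If $\Sigma=\mathcal S_i$ and $m_i\le M-m_i$, then $\Phi(\Sigma)\ge|U|$.
- If $\Sigma=\mathcal S_i$ and $m_i>M-m_i$, then $\Phi(\Sigma)\ge|U|-m_i+\sum_{j\ne i}m_j(m_j-1)\ge K$, because $|U|\ge m_i^2$.

We can thus choose exactly $k-M$ additional vectors. Write each $f_S$ as the sum of its additional vectors and one remainder. The resulting $k$ vectors have rank $(M-1)+(k-M)=k-1$.

For $N=2$ and $m_1=m_2=m$, make the following choice instead. Each $f_S$ is nonzero, since $\rho(\emptyset)=M-1$. On each slice of player 1, write $f_S$ as the sum of a basis of $V_S$, which has $m-1\ge2$ elements. Leave the vectors of player 2 unsplit. This gives $m^2=k$ vectors of rank $\rho(\mathcal S_1)=m^2-1$. ∎

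*Proof of Theorem 5 for these formats.* Choose $f\in\mathcal O$ satisfying Lemma 10, and fix the numbers $k_S$. Let $p_{i,a}$ be the beliefs under $\psi^*$. On a slice with $k_S=1$, select the deviation supplied by Lemma 9. On every other slice, select any $k_S$ deviations.

Given a decomposition (2), assign to these deviations the vectors $v_{S,l}=f_{S,l}/\psi^*$, with division entry by entry. They sum to zero, and each is orthogonal to the belief on its own slice. By Lemmas 8 and 9, condition 1 of Lemma 7 holds on a nonempty open subset of the affine space of decompositions. By Lemma 10 and Fact A.3, the rank is $k-1$ on a dense subset. Choose a decomposition with both properties.

Any $k-1$ of the vectors are then independent. For a selected deviation $t$, choose $d$ with $v_s\cdot d=-1$ for all selected $s\ne t$. Since $v_s\cdot\psi^*=0$, the distribution proportional to $\psi^*+\delta d$ satisfies condition 3 for small $\delta>0$. Lemma 7 gives the lower bound, and Proposition 4 gives the upper bound. ∎

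### 5.4 Disturbances of low dimension

Lemma 7 uses a separate direction of disturbance for each inequality. To work in dimension $r$, we place the inequalities on well-separated profiles, where their coefficients can be set independently.

*Proof of Theorem 6.* We construct the disturbances, the separated profiles and the costs in turn.

*Disturbances.* Choose distinct unit vectors $\omega_{i,a}\in\mathbb R^r$. For the deviations $t=(i,a,b)$, choose distinct unit vectors $\omega_t$ close to $\omega_{i,a}$. For small $\gamma>0$, put
$$s_t(\theta)=1-\gamma-\omega_t\cdot\theta.$$
Let $\Theta_t$ consist of $r$ affinely independent unit vectors in the hyperplane $s_t=0$, which is possible because $r\ge2$. With sufficiently close choices and small $\gamma$,
$$s_t>0\ \text{ on }\Theta_{t'}\quad(t'\ne t),\qquad(\omega_{i,a}-\omega_{i,b})\cdot\theta>0\ \text{ on }\Theta_{(i,a,b)}.\tag{4}$$
The set $\Theta=\bigcup_t\Theta_t$ has $rK$ points. Write $t(\theta)=t$ for $\theta\in\Theta_t$.

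*Separated profiles.* Choose a spanning tree on $\Theta$ whose edges join points belonging to different players. For each edge $\{\theta,\theta'\}$, choose two profiles $z_{\theta\theta'}$ and $z_{\theta'\theta}$ in $S_{t(\theta)}\cap S_{t(\theta')}$. We require any two chosen profiles to differ in at least three coordinates.

A greedy choice succeeds. Each intersection has at least $4|U|/M^2$ profiles. There are fewer than $2rK\le2rM^2$ earlier choices, and each forbids at most $M^2$ profiles. Finally, $2rM^4<4|U|/M^2$.

Let $Z$ be the set of chosen profiles. Define $v_\theta\in\mathbb R^Z$ to be $1$ at $z_{\theta\theta'}$ and $-1$ at $z_{\theta'\theta}$ for each neighbour $\theta'$ of $\theta$, and zero elsewhere. These vectors sum to zero, and the entries of each sum to zero. Since the tree is connected, any $rK-1$ of them are independent.

For $z\in Z\cap S_t$, let $A_{t,z}$ be the unique affine function on $\mathbb R^r$ that is constant in direction $\omega_t$ and equals $v_\theta(z)$ at each $\theta\in\Theta_t$. By uniqueness, $\sum_{z\in Z\cap S_t}A_{t,z}=0$.

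*Costs.* We define the cost of player $i$ separately on each line $U^i\times\{u^{-i}\}$. If the line contains $z=(a,u^{-i})\in Z$, action $a$ costs $0$, and each $b\ne a$ costs $s_t(\theta)-A_{t,z}(\theta)-\varepsilon$, where $t=(i,a,b)$. Then
$$g_t(c(\theta))(z)=A_{t,z}(\theta)-s_t(\theta)+\varepsilon.\tag{5}$$
If the line misses $Z$, each action $a$ costs $\Lambda\,\omega_{i,a}\cdot\theta$. The constants $\varepsilon,\Lambda>0$ are chosen below.

*Every proper subfamily has an $\mathcal{RCE}$.* Omit a point $\theta_0$. Choose $d\in\mathbb R^Z$ with zero sum and $v_\theta\cdot d=-1$ for all $\theta\ne\theta_0$. Let $\psi^*$ be uniform on $Z$, and put $\psi=\psi^*+\varepsilon d$, a distribution for small $\varepsilon$. For $\theta\in\Theta_t\setminus\{\theta_0\}$, equation (5) gives
$$g_t(c(\theta))\cdot\psi=-\varepsilon+\varepsilon\psi(S_t)\le0.$$
For $\theta\in\Theta\setminus\Theta_t$, it gives
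$$g_t(c(\theta))\cdot\psi=-s_t(\theta)\psi^*(S_t)+O(\varepsilon).$$
Every slice meets $Z$, so this is negative for small $\varepsilon$ by (4). Fix one $\varepsilon$ that works for all $\theta_0$. It does not depend on $\Lambda$.

*The whole family has none.* Put $G=\sum_{\theta\in\Theta}g_{t(\theta)}(c(\theta))$. By (5) and $\sum_\theta v_\theta=0$, the vector $G$ is positive on $Z$. Through a profile outside $Z$, at most one of the $N$ lines meets $Z$, and its contribution to $G$ does not depend on $\Lambda$. By (4), every other line contributes a positive multiple of $\Lambda$. Hence $G>0$ for large $\Lambda$, and there is no $\mathcal{RCE}$.

Thus $h(\mathcal C)=rK$, and Proposition 4(b) forces $h(\operatorname{conv}\mathcal C)=K$. ∎

## 6 Games of format $2\times m$

In this section one player chooses between two rows and the other among $m$ columns. Describe $\psi$ by the mass $\mu_b$ of each column $b$ and the conditional probability $p_b$ of row 1.

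Let $\phi_b(p)$ be the column player's expected cost of $b$ at belief $p$. Let $J_b(c)\subseteq[0,1]$ be the closed interval, possibly empty, on which $b$ is a best response. Let $\alpha_b(c)$ be the row player's cost of row 1 minus that of row 2, in column $b$. Then $\psi\in\mathcal{CE}(c)$ exactly when $p_b\in J_b(c)$ for all $b$ with $\mu_b>0$, and
$$\text{(R1)}\ \ \sum_b\mu_bp_b\,\alpha_b(c)\le0,\qquad\text{(R2)}\ \ \sum_b\mu_b(1-p_b)\,\alpha_b(c)\ge0.$$

### 6.1 Lower bound

Give the row player zero costs, and specify the column player's costs by $\phi_m=0$ and $\phi_b(p)-\phi_{b+1}(p)=p-\tau_b$. Put $x_b=(b-1)/(m-1)$ and $\varepsilon=1/(6(m-1))$. The nominal thresholds are $\tau_b=(x_b+x_{b+1})/2$.

For each $b<m$, define two games by changing only $\tau_b$. It becomes $x_b-\varepsilon$ in game $(b,-)$ and $x_{b+1}+\varepsilon$ in game $(b,+)$. In an $\mathcal{RCE}$, a column $b$ of positive mass needs $p_b\le x_b-\varepsilon$ if $b<m$, and $p_b\ge x_b+\varepsilon$ if $b>1$. No column can satisfy this.

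Given $2m-3$ mixtures, one of the $2m-2$ games has weight at most $1/2$ in all of them. Suppose it is $(b,-)$. In each mixture, $\tau_e\ge x_b+\varepsilon$ for $e\ge b$ and $\tau_e\le x_b+\varepsilon$ for $e<b$. So column $b$ with belief $x_b+\varepsilon$ is a common $\mathcal{CE}$. If the game is $(b,+)$, use column $b+1$ with belief $x_{b+1}-\varepsilon$. Hence $H\ge2m-2$.

### 6.2 Upper bound

Let $\mathcal C$ be convex with no $\mathcal{RCE}$. We call the games that we select from $\mathcal C$ *tests*. If some tests have no common $\mathcal{CE}$ in a given compact set, the same holds after a small change of the tests. We may therefore take every test to be *generic*. This means that each of the functions
$$\alpha_b,\qquad\phi_b(0)-\phi_e(0),\qquad\phi_b(1)-\phi_e(1)$$
is nonzero at the test unless it vanishes on all of $\mathcal C$.

**Step 1: a first count.** Put $I_b=\bigcap_{c\in\mathcal C}J_b(c)$. Call column $b$ *live* if $I_b\ne\emptyset$, and *dead* otherwise. Let $L$ be the set of live columns and $\ell=|L|$.

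By Helly's theorem on the line, two tests force $\mu_b=0$ for a dead column. One test suffices if $b$ is *weak*, meaning that $J_b(c)=\emptyset$ for some $c\in\mathcal C$. It remains to exclude distributions supported on $L$.

If $L=\{b\}$, then $\alpha_b$ does not vanish on all of $\mathcal C$, since there is no $\mathcal{RCE}$. A test already chosen thus leaves at most one pure profile, and one further test excludes it.

If $\ell\ge2$, apply Lemma 3 to the two row deviations, with $P$ the set of distributions satisfying all the column player's constraints. We obtain tests $c',c''$ and weights $\lambda',\lambda''>0$ such that
$$y_b(p)=\lambda'p\,\alpha_b(c')-\lambda''(1-p)\,\alpha_b(c'')$$
is positive on $I_b$ for each $b\in L$. By Helly's theorem on the line, there is a test $c_b$ with $y_b>0$ on $J_b(c_b)$. On the other hand, (R1) for $c'$ and (R2) for $c''$ imply $\sum_b\mu_by_b(p_b)\le0$. So these $\ell+2$ tests exclude every distribution supported on $L$.

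With two tests per dead column, the total is $2m$ for $\ell=0$, $2m-1$ for $\ell=1$, and $2m+2-\ell$ for $\ell\ge2$. We must save two tests if $\ell\in\{0,2\}$, and one if $\ell\in\{1,3\}$. In particular, we may assume that at most one column is weak.

**Step 2: crossing pairs.** Call $b,e$ a *crossing pair* if
$$\phi_b(p)-\phi_e(p)=\gamma(c)(p-p^*)$$
throughout $\mathcal C$, where $p^*\in[0,1]$ is fixed and $\gamma$ takes both signs. Two tests with opposite signs of $\gamma$ force both beliefs to equal $p^*$. Also, $p^*\in J_b(c)$ if and only if $p^*\in J_e(c)$. So the columns are both dead, or both live with $I_b=I_e=\{p^*\}$.

If they are dead, a test with $p^*\notin J_b$ and a test of the opposite sign exclude both. This saves two tests.

If they are live, one test with sign opposite to that of $c'$ replaces $c_b$ and $c_e$. This settles $\ell\ge3$, so let $L=\{b,e\}$.

- If $p^*\in\{0,1\}$, only one row carries mass. One of $c',c''$, together with a test of the opposite sign, suffices for $L$.
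- If $0<p^*<1$, the row constraints become $\mu_b\alpha_b+\mu_e\alpha_e=0$. There is no $\mathcal{RCE}$, so $(\alpha_b,\alpha_e)\ne0$ in a generic game, and such a game allows at most one $\mu$. If every generic pair of opposite signs allowed a common $\mu$, that $\mu$ would be allowed throughout $\mathcal C$ by density, giving an $\mathcal{RCE}$. So some such pair suffices for $L$.

From now on, assume that there is no crossing pair.

**Step 3: ordering the columns.** For columns $b,e$ that are not weak, the points
$$\big(\phi_b(0)-\phi_e(0),\ \phi_b(1)-\phi_e(1)\big),\qquad c\in\mathcal C,$$
form a convex set that avoids the open positive and negative quadrants. If it had nonzero points in both remaining quadrants, every segment joining such points would pass through the origin, and $b,e$ would be a crossing pair.

We can therefore number the columns that are not weak so that, in every game, $\phi_b(0)$ is nondecreasing and $\phi_b(1)$ is nonincreasing in $b$. In a generic game, $J_b$ lies weakly to the left of $J_e$ for $b<e$, unless $\phi_b=\phi_e$ throughout $\mathcal C$.

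*Claim.* One test can be saved in each of the following situations:

- $L=\{1,b\}$, and $0\in J_1(c_e)$ for all $e\in L$.
- $L=\{1,b,m\}$, with $0\in I_1$ and $1\in I_m$.

If $y_e>0$ on $J_e(c')$ for some live $e$, omit $c_e$. Otherwise choose $q_e\in J_e(c')$ with $y_e(q_e)\le0$ for each live $e$. After exchanging columns with identical $\phi$ if necessary, these points are in nondecreasing order.

We have $y_1(0)>0$, and in the second situation also $y_m(1)>0$. Each $y_e$ is affine, so $q=q_b$ satisfies $y_e(q)\le0$ for every live $e$. That is,
$$\lambda'q\,\alpha_e(c')\le\lambda''(1-q)\,\alpha_e(c'')\qquad(e\in L).$$
If $q<1$, then (R2) for $c'$ implies (R2) for $c''$ on $L$, and we omit $c''$. If $q=1$, then (R1) for $c'$ holds automatically on $L$, and we omit $c'$. This proves the claim.

**Step 4: no weak column.** Here $0\in I_1$ and $1\in I_m$, so $\ell\ge2$. The claim settles $\ell=3$. Let $L=\{1,m\}$. We must handle $L$ with two tests.

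Suppose that the two columns tie at $p=1$ throughout $\mathcal C$. Then $I_1=[0,1]$. Moreover $J_m(c')=\{1\}$, unless they also tie at $0$ throughout $\mathcal C$, in which case $I_m=[0,1]$. Thus $J_b(c')=I_b$ for both columns, and $c',c''$ suffice. A tie at $p=0$ is symmetric, so assume that neither tie holds throughout $\mathcal C$.

The pure profiles $(2,1)$ and $(1,m)$ satisfy all the column player's constraints. Hence $\alpha_1<0$ in some game and $\alpha_m>0$ in some game.

- If both inequalities hold in one game, take that game generic. Its $2\times2$ subgame on $L$ has a strict best-response cycle, as in matching pennies, and so has a unique $\mathcal{CE}$. One more test excludes it.
- Otherwise, a generic game with $\alpha_1<0$ has $\alpha_m<0$, and excludes row 2 on $L$. A generic game with $\alpha_m>0$ has $\alpha_1>0$, and excludes row 1.

**Step 5: one weak column.** Call it $w$, and number the others $1,\dots,m-1$. Column $w$ saves one test, so only $\ell\in\{0,2\}$ remains. If $m=2$, then $\ell=0$, and Lemma 3 applied to the two column deviations gives two tests. Let $m\ge3$, and consider the $2m-2$ tests other than the test for $w$. They exclude all distributions with $\mu_w=0$.

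Suppose that $0\in J_1$ in all these tests. Then column 1 is live, so $\ell=2$, and the claim saves another test. The case where $1\in J_{m-1}$ in all of them is symmetric.

Otherwise, $w$ is the unique best response at $0$ in one test $c$, and at $1$ in another test $\tilde c$. These tests differ, because no other column is weak. Write $J_w(c)=[0,x]$ and $J_w(\tilde c)=[\tilde x,1]$. For $b\ne w$,
$$J_b(c)\subseteq[x,1],\qquad J_b(\tilde c)\subseteq[0,\tilde x].$$

We may assume that $x\ne\tilde x$. Indeed, equality gives $0<x<1$, and $x\in J_1(c)$ by the ordering. If equality persisted under all small changes of $c$, then $\phi_w(\tilde x)=\phi_1(\tilde x)$ would hold on a relatively open subset of $\mathcal C$, and hence on all of $\mathcal C$. Columns $w$ and $1$ would then be a crossing pair.

If $x<\tilde x$, the tests $c,\tilde c$ exclude $w$, so its own test can be omitted. If $x>\tilde x$, they exclude every other column, and $3\le2m-2$ tests suffice in total. This completes the proof of Theorem 5. ∎

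## 7 Examples

The table compares the two optimal numbers.

| Format | Given disturbances only | Mixtures allowed |
|---|---|---|
| $2\times2$ | 4 | 2 |
| $2\times5$ | 10 | 8 |
| $3\times3$ | 9 | 9 |
| $2\times2\times2$ | 8 | 6 |
| $3\times3\times3$ | 27 | 18 |
| 20 players, two actions each | 1,048,576 | 40 |

The families of Section 5 fail to have an $\mathcal{RCE}$ only by a small margin. For binary actions, accepting a constant error does not remove the linear dependence on $N$.

**Proposition 11.** For $q\ge1$ there is a finite family of games with $4q+1$ players, two actions each and costs in $[0,1]$, with the following properties. Any $q$ mixtures have a common pure Nash equilibrium. Every $\psi\in\Delta(U)$ has $g_t(c)\cdot\psi\ge1/4$ for some deviation $t$ and some game $c$ of the family.

*Proof.* The players are $2q$ leaders, a partner for each leader, and a referee, all with actions $\{0,1\}$. The games are indexed by $1,\dots,2q,+,-$. Let $E$ be the event that more than $q$ leaders play $1$. All costs are zero except the following:

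- Leader $j$ pays $1$ for playing $0$ in game $j$. In every other game she pays $1$ for differing from her partner.
- On $E$, the referee pays $1$ for playing $1$ in game $+$, and for playing $0$ in game $-$.

Given $q$ mixtures, let leader $j$ and her partner both play $1$ if some mixture gives game $j$ weight above $1/2$, and both play $0$ otherwise. At most $q$ leaders play $1$, so the referee is indifferent. No leader gains by deviating, so this is a Nash equilibrium of every one of the mixtures.

Now suppose that $g_t(c)\cdot\psi\le\varepsilon$ for all $t$ and $c$. Games $+$ and $-$ give $\psi(E)\le2\varepsilon$. Game $j$ shows that leader $j$ plays $0$ with probability at most $\varepsilon$. Outside $E$ at least $q$ of the $2q$ leaders play $0$, so Markov's inequality gives $1-\psi(E)\le2\varepsilon$. Hence $\varepsilon\ge1/4$. ∎

## 8 Conclusion and Future Work

The existence criterion of [12] is optimal for arbitrary finite families. When mixtures are allowed, Theorem 5 gives its best possible replacement in every format with at least two players and two actions each. The special structure of incentive constraints improves on the general bounds only for $2\times m$ games, and there by exactly two. These results concern the size of a witness of nonexistence, rather than the time needed to find one.

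For $r$-dimensional affine disturbances, we have determined the optimal numbers for $r=1$ and for $2\le r\le|U|/M^6$. This leaves open, in particular, planar disturbances in general two-player games. The optimal trade-off between the number of games tested and the error of an approximate $\mathcal{RCE}$ also remains open.

## References

[1] R. J. Aumann. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1:67–96, 1974.

[2] A. Beck and A. Ben-Tal. Duality in robust optimization: primal worst equals dual best. *Operations Research Letters*, 37:1–6, 2009.

[3] A. Ben-Tal and A. Nemirovski. Robust solutions of uncertain linear programs. *Operations Research Letters*, 25:1–13, 1999.

[4] M.-C. Brandenburg, B. Hollering and I. Portakal. Combinatorics of correlated equilibria. arXiv:2209.13938, 2022.

[5] G. C. Calafiore. Random convex programs. *SIAM Journal on Optimization*, 20:3427–3464, 2010.

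[6] Correlated equilibrium: anything goes. arXiv:2612.26748, 2026.

[7] J. Crémer and R. P. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 56:1247–1257, 1988.

[8] J. Draisma, L. Hoyer and I. Portakal. On the dimensions of correlated equilibrium polytopes of generic games. arXiv:2608.04924, 2026.

[9] S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research*, 14:18–25, 1989.

[10] J. Im, U. Topcu and D. Fridovich-Keil. Chance-constrained correlated equilibria for robust noncooperative coordination. arXiv:2603.14141, 2026.

[11] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[12] R. Misra, R. Wisniewski, C. S. Kallesøe and M. L. Bujorianu. Robust correlated equilibrium: definition and computation. arXiv:2311.17592, 2023.

[13] H. Perfect. Independence spaces and combinatorial problems. *Proceedings of the London Mathematical Society*, 19:17–30, 1969.

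[14] R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13:83–89, 1942.

[15] X. Zhang, S. Grammatico, G. Schildbach, P. Goulart and J. Lygeros. On the sample size of random convex programs with structured dependence on the uncertainty. *Automatica*, 60:182–188, 2015.

## Appendix A: Results from convexity and linear algebra

**Theorem A.1 (Helly; see [11]).** If a family of compact convex subsets of $\mathbb R^d$ has empty intersection, then some subfamily of at most $d+1$ sets has empty intersection.

**Theorem A.2 (Rado [14], in the defect form of [13]).** Let $W_1,\dots,W_q$ be subspaces of a finite-dimensional vector space, with repetitions allowed. The largest number of linearly independent vectors that can be chosen, at most one from each $W_j$, is
$$\min_{J\subseteq\{1,\dots,q\}}\Big(\dim\sum_{j\in J}W_j+q-|J|\Big).$$

In Lemma 10, this is applied in the quotient by $\operatorname{span}f$, to $m_i-2$ copies of the image of $V_S$ for each slice $S$ of each player $i$.

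**Fact A.3.** If a matrix depends affinely on a parameter in a finite-dimensional real affine space, it attains its maximal rank on an open dense set. Indeed, a minor that is nonzero somewhere is a nonzero polynomial in the parameter.
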